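\documentclass[11pt]{llncs}

\usepackage{amsmath, amssymb, cite}

\newcommand{\Q}{\operatorname{Q}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\pack}{{\sc Packing}}
\newcommand{\clique}{{\sc Planted Clique}}

\begin{document}

\title{Maximizing Modularity is hard on average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Modularity maximization is NP-hard, but this does not tell us how often an
efficient algorithm fails. Under a planted clique hypothesis, we show that it
fails almost always on the planted partition benchmark when the communities
are at the resolution limit. For $n$ vertices, expected degree
$d=\omega(\log n)$, constant mixing parameter and communities of size
$\Theta(\sqrt{n/d})$, every polynomial-time algorithm finds an optimal
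clustering with probability only $n^{-\omega(1)}$, even if it is told the
communities. The hypothesis is that planted cliques are hard to find in
$N$-vertex random graphs of density $1/\log N$. If the communities are larger
by a suitable factor of order $\sqrt{\log n}$, the problem is easy. The
classical hypothesis at density $1/2$ gives the same hardness for a variant
of the benchmark, and for uniformly random graphs at every resolution
parameter strictly between $1$ and $2$.
\end{abstract}

\section{Introduction}

Community detection is very often carried out by searching for a clustering
of high \emph{modularity}~\cite{ng}. Brandes et al.~\cite{brandes06} proved
that finding the best one is NP-hard, and concluded that efficient algorithms
must be suboptimal on many instances. NP-hardness supplies infinitely many
such instances, but it leaves open whether they are ever typical.

Later work has sharpened the worst-case picture. Multiplicative approximation
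is hard~\cite{dd,dlt}, and additive error $0.379$ is achievable~\cite{gm}.
Experiments indicate that heuristics seldom reach the optimum~\cite{amc} and
that near-optimal clusterings abound~\cite{gmc}. For random inputs, theory has
concentrated on planted partitions with a fixed number of communities. With
enough signal the optimum is then close to the planted clustering~\cite{bc},
and for two communities local search recovers the latter~\cite{ckms}. The
result closest to ours is due to Bhamidi et al.~\cite{ogp}, who prove an
overlap gap property for three or more communities. It rules out certain
local algorithms and Markov chains, but not efficient algorithms in general.

In this paper, we prove conditional lower bounds against \emph{all}
polynomial-time algorithms on \emph{almost all} graphs of the planted
partition model. To our knowledge they are the first of this kind. Let the
graph have $n$ vertices and expected degree $d=\omega(\log n)$, and let a
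constant fraction of the edges run between communities. If the communities
have size $\Theta(\sqrt{n/d})$, which is the resolution limit of Fortunato and
Barth\'elemy~\cite{fb}, then every efficient algorithm succeeds with
probability $n^{-\omega(1)}$. This assumes the planted clique hypothesis for
$N$-vertex graphs of density $1/\log N$. Under the hypothesis for all
densities $N^{-o(1)}$, hardness extends up to size $o(\sqrt{n\log n/d})$. That
is best possible, because from a constant multiple of $\sqrt{n\log n/d}$
onwards the problem is easy. The communities themselves can be recovered
efficiently throughout. The hard part is to decide which of them modularity
wants to merge.

The classical hypothesis, at density $1/2$, suffices for a variant of the
model with at most one edge between any two communities. It also implies that
modularity with any resolution parameter $1<\gamma<2$ is hard on almost all
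graphs. The hypothesis at density $1/6$ implies that ordinary modularity is
hard on almost all graphs with a certain degree sequence.

Our proof shows that an optimal clustering contains a group of communities
that is dense purely by chance, but so dense that an algorithm able to find
it would also find a planted group. Several ingredients have known origins.
Newman~\cite{newman16} interpreted modularity as a likelihood. Juels and
Peinado~\cite{jp} compared planted and naturally occurring cliques, to
transfer hardness in the direction opposite to ours. Lemma~\ref{lem:exist}
adapts Bollob\'as' method for coloring random graphs~\cite{bollobas}. The
conversion of edges into weights follows~\cite{hwx,bbh}, and amplification by
embedding into a larger instance is due to Hirahara and Shimizu~\cite{hs}. We
prove the versions that we need.

\section{Modularity}

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges, and write
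$\vol(C)=\sum_{v\in C}\deg(v)$. A \emph{clustering} $\cC$ is a partition of
$V$. Its modularity at \emph{resolution} $\gamma$~\cite{ng,rb} is
\[
\Q_\gamma(\cC)=\sum_{C\in\cC}\left[\frac{|E(C)|}{m}
 -\gamma\left(\frac{\vol(C)}{2m}\right)^2\right],
\]
where $E(C)$ is the set of edges inside $C$. Unless a resolution is mentioned,
we mean ordinary modularity $\Q=\Q_1$. We will work with the equivalent form
\begin{equation}\label{eq:pairs}
m\Q_\gamma(\cC)=\sum_{C\in\cC}\ \sum_{\{u,v\}\subseteq C}b_{uv}
 -\frac{\gamma}{4m}\sum_{v\in V}\deg(v)^2 ,
\end{equation}
where $b_{uv}=\mathbf 1[\{u,v\}\in E]-\gamma\deg(u)\deg(v)/(2m)$ for $u\ne v$.

A \emph{planted partition graph} has $k$ \emph{communities} $V_1,\ldots,V_k$
with $\ell$ vertices each, so $n=k\ell$. They form the planted clustering
$\cP$. A pair of vertices from different communities is a \emph{cross pair}.
In the \emph{standard model}, each pair inside a community is an edge with
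probability $p$ and each cross pair with probability $q$, all independently.
We put
\[
d=p(\ell-1)+q(n-\ell),\qquad \lambda=q\ell^2,\qquad
\tau=\frac{d\ell}{k}=\frac{d\ell^2}{n}.
\]
Thus $d$ is the expected degree and $\lambda$ the expected number of edges
between two communities. Merging two communities pays off if they are joined
by more than about $\tau$ edges, and the resolution limit is the scale
$\tau=\Theta(1)$.

The \emph{single-link model}, defined for $\lambda<1$, differs only in the
cross pairs. Each pair of communities is joined independently with probability
$\lambda$ by one edge, whose endpoints are chosen uniformly.

All limits are for $k\to\infty$, logarithms are natural, and
$[k]=\{1,\ldots,k\}$. In both models we always assume
\begin{equation}\label{eq:standing}
d=\omega(\log n)\qquad\text{and}\qquad q(n-\ell)/d\to\mu\in(0,1),
\end{equation}
and call $\mu$ the \emph{mixing parameter}. It follows that
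$p\ell=(1-\mu+o(1))d$ and $\lambda/\tau=qn/d\to\mu$. All parameter sequences
are assumed to be efficiently computable. Our reduction samples from
distributions with polynomial-size support. Doing so with error $2^{-k}$
affects none of our estimates, so we treat the sampling as exact.

\section{Average-Case Hardness}

The choice of communities to merge is described by the following problem.

\begin{problem}[\pack]
Given a number $\tau$ and an array $W=(W_{ij})$ indexed by the pairs in $[k]$,
find a \emph{packing}, i.e.\ a family of disjoint nonempty subsets of $[k]$,
of maximum total score. The score of a set is
$g(S)=\sum_{\{i,j\}\subseteq S}(W_{ij}-\tau)$.
\end{problem}
We consider random instances whose entries are independent and have a binomial
law $P_0$ with $r$ trials and mean $\lambda$. Two cases will occur.
\begin{itemize}
\item[(A)] $r\le k^2$, $\lambda/r\to0$, $\lambda/\tau\to\mu\in(0,1)$,
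 $\tau=\Omega(1)$ and $\tau=o(\log k)$.
\item[(B)] $r=1$, $\lambda>0$ is fixed, and $\tau$ has a limit in
 $(\lambda,1)$.
\end{itemize}
Nothing is planted in these instances. Nevertheless, we will derive their
hardness from a planted problem~\cite{jerrum,kucera}.

\begin{problem}[\clique]
Let $\Gamma$ be obtained from the random graph $G(N,\rho)$ by completing a
uniformly random set of $\kappa=\lceil N^\alpha\rceil$ vertices to a clique.
Given $\Gamma$, find a clique with $\kappa$ vertices.
\end{problem}
For a density $\rho=\rho(N)\le1/2$, the \emph{planted clique hypothesis}
$\PC(\rho)$ states that there is an $\alpha\in(0,1/2)$ for which every
randomized polynomial-time algorithm succeeds with probability at most $1/2$
for all large $N$. The classical case $\rho=1/2$ is supported by
sum-of-squares lower bounds~\cite{sos}. Other constant densities are assumed,
e.g., in~\cite{hwx}. The hypothesis becomes stronger as $\rho$ decreases. The
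best known algorithms take time $N^{\Theta(\log N/\log(1/\rho))}$, which
agrees with statistical query lower bounds for the bipartite
version~\cite{feldman} and is superpolynomial whenever $\rho=N^{-o(1)}$.

From an array $W$ we construct a graph $G(W)$ as follows. Generate the edges
inside $V_1,\ldots,V_k$ independently with probability $p$, and join $V_i$ to
$V_j$ by a uniformly random set of $W_{ij}$ edges. For random $W$ this is
exactly the standard model if $r=\ell^2$, and the single-link model if $r=1$.
We first show that a good clustering of $G(W)$ yields a good packing. Then we
show that good packings can be used to solve \clique.

For $S\subseteq[k]$ let $V_S=\bigcup_{i\in S}V_i$. For a vertex set $C$ we
denote by
\begin{itemize}
\item $S(C)$ the set of all $i$ with $|C\cap V_i|>\ell/2$, and by $s$ its
 size,
\item $z$ the size of the symmetric difference of $C$ and $V_{S(C)}$,
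\item $x(C)$ the sum of $b_{uv}$ over the cross pairs inside $C$,
\item $y(C)$ the sum of $b_{uv}$ over all $u\in C$, $v\notin C$ that lie in
 the same community.
\end{itemize}
With $\psi(C)=x(C)-y(C)/2$, Eq.~\eqref{eq:pairs} gives
\begin{equation}\label{eq:psi}
m\bigl(\Q(\cC)-\Q(\cP)\bigr)=\sum_{C\in\cC}\psi(C).
\end{equation}

\begin{lemma}\label{lem:sets}
For every fixed $a$ there are constants $c,A>0$, depending only on $\mu$ and
$a$, such that in both models the following holds with probability
$1-O(n^{-a})$. All degrees are $(1+o(1))d$, and every $C\subseteq V$ satisfies
$y(C)\ge cdz$ and
\begin{equation}\label{eq:bound}
\psi(C)\le As\log n-c\tau s(s-1)-cdz/4 .
\end{equation}
\end{lemma}
\begin{proof}
Each degree is a sum of independent indicators with mean $d=\omega(\log n)$.
Chernoff's bound gives the first claim, and hence
$\deg(u)\deg(v)/(2m)=(1+o(1))d/n$ for all pairs.

Let $T$ be a set of $t\le\ell/2$ vertices in one community. The number of
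edges from $T$ to the rest of that community is binomial with mean at least
$pt\ell/2$. It is below $pt\ell/4$ with probability at most
$e^{-pt\ell/16}=n^{-\omega(t)}$, and there are at most $n^t$ such sets. So we
may assume that this never happens. The negative terms of the corresponding
$b_{uv}$ add up to $O(t\ell d/n)=o(td)$. We apply this in every community to
the smaller of $C\cap V_i$ and $V_i\setminus C$. The sizes of these sets sum
to $z$, so $y(C)\ge cdz$ for a suitable $c$.

Now let $\Pi$ be the number of cross pairs in $C$, and $e(C)$ the number of
edges among them. Then $e(C)$ has mean $q\Pi$ and is a sum of independent
indicators, one for each cross pair or, in the single-link model, for each
pair of communities. Fix $\beta>0$ such that $\mu'=\mu(e^\beta-1)/\beta<1$.
Markov's inequality for $e^{\beta e(C)}$ yields
\[
\Pr\left[e(C)>\frac{e^\beta-1}{\beta}\,q\Pi+A(s+z)\log n\right]
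 \le n^{-\beta A(s+z)} .
\]
A set $C$ is determined by $S(C)$ and its difference from $V_{S(C)}$, so at
most $(2n)^t$ sets have $s+z=t$. For large $A$, a union bound therefore shows
that with probability $1-O(n^{-a})$ all $C$ satisfy
\[
x(C)\le A(s+z)\log n-(1-\mu'-o(1))\,\Pi d/n .
\]
As $\Pi\ge\binom s2\ell^2/4$, we have $\Pi d/n\ge\tau s(s-1)/8$. Decrease $c$
if necessary. Since $A\log n\le cd/4$ for large $k$,
inequality~\eqref{eq:bound} follows.
\qed\end{proof}

Near the resolution limit, this implies that only small groups of whole
communities matter. Note that $\tau=\Omega(1)$ and $\tau=o(\log n)$ give
$\ell=\tau k/d\le k$ and $\ell^2\ge p\ell^2=\Omega(d\ell)=\Omega(k)$. In
particular, $k\le n\le k^2$.

\begin{lemma}\label{lem:whole}
Let $\tau=\Omega(1)$ and $\tau=o(\log n)$, and fix $a$. With probability
$1-O(k^{-a})$ the graph $G(W)$ has the following properties in both models.
\begin{enumerate}
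\item If $\psi(C)>0$, then $1\le|S(C)|=O(\log k)$ and
 $\psi(C)\le\psi(V_{S(C)})$.
\item If $|S|\le\log^2k$, then $|\psi(V_S)-g(S)|\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
A given vertex has at least $t$ neighbors in a given foreign community with
probability at most $(\lambda/\ell)^t\le k^{-t/3}$. For a large constant $t$
we may assume that this never happens, and that the conclusions of
Lemma~\ref{lem:sets} hold.

Let $\psi(C)>0$ and $S=S(C)$. By~\eqref{eq:bound} we have $1\le s=O(\log n)$
and $z=O(s\log n/d)=o(\log n)$. Replace $C$ by $V_S$. The cross pairs that
disappear include at most $z(ts+z)=O(z\log n)$ edges. At most $zs\ell$ cross
pairs are new, and each has $b_{uv}\ge-(1+o(1))d/n$. Hence
\[
x(V_S)\ge x(C)-O(z\log n)-O(zsd/k)=x(C)-o(d)\,z .
\]
Since $y(V_S)=0$ and $y(C)\ge cdz$, the first claim follows.

Each $\vol(V_i)$ has mean $\tau k=\Omega(k)$. By Chernoff's bound, all these
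volumes are within a factor $1\pm k^{-1/3}$ of their mean with probability
$1-k^{-\omega(1)}$. Then $\vol(V_i)\vol(V_j)/(2m)=\tau(1+O(k^{-1/3}))$. The
second claim follows, because
\[
\psi(V_S)=\sum_{\{i,j\}\subseteq S}
 \left(W_{ij}-\frac{\vol(V_i)\vol(V_j)}{2m}\right).
\]
\qed\end{proof}

We now turn to \pack. Until the end of Lemma~\ref{lem:reduction} we are in
case (A) or (B), and implicit constants depend only on the sequence of
parameters $r,\lambda,\tau$.

The key observation is that the score is a log-likelihood ratio. Since
$\lambda<\tau<r$, there is a unique $\theta>0$ for which
\[
P_1(w)=e^{\theta(w-\tau)}P_0(w)
\]
is a probability distribution. Put $h(S)=\theta g(S)$. If the entries inside
$S$ are drawn from $P_1$ instead of $P_0$, then the probability of each array
is multiplied by exactly $e^{h(S)}$.

Write $\Ex_0$ and $\Ex_1$ for expectations under the two laws. For a single
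entry let $X=\theta(W_{ij}-\tau)$, and define
\[
\Lambda(t)=\log\Ex_0e^{tX},\qquad I=\Ex_1X=\Lambda'(1),\qquad
\sigma=\frac{\log k}{\tau}.
\]
Note that $\sigma\to\infty$ and $\sigma=O(\log k)$. Explicitly,
$\Lambda(t)=r\log(1+\frac\lambda r(e^{t\theta}-1))-t\theta\tau$. In both cases
$\theta$ has a positive limit $\theta_0$, and $\Lambda/\tau$ converges with
its derivatives, uniformly on bounded intervals, to a strictly convex function
that vanishes at $0$ and $1$. In case (B) this is continuity, and in case (A)
the limit is $\mu(e^{t\theta_0}-1)-t\theta_0$. Consequently
\begin{equation}\label{eq:Lambda}
\theta=\Theta(1),\qquad I=\Theta(\tau),\qquad \Lambda(1/2)=-\Theta(\tau),
\end{equation}
and $\Lambda(t)=O(\tau)$ for each fixed $t$. Moreover $\Lambda''=O(\tau)$ on
$[0,2]$. So $X$ has variance $O(I)$ under $P_1$, and
$\Ex_1e^{t(X-I)}\le e^{O(t^2I)}$ for $|t|\le1$. By Chernoff's method, a sum
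$\Sigma$ of at most $M$ independent copies of $X-I$ under $P_1$ satisfies
\begin{equation}\label{eq:tail}
\Pr\bigl[\,|\Sigma|\ge MI/40\,\bigr]\le2e^{-\Omega(MI)} .
\end{equation}

The next lemma bounds the optimum from below. Its precision is essential,
because the error term will appear in the exponent of our running time.

\begin{lemma}\label{lem:exist}
With probability at least $1-e^{-k}$, there is a packing by sets of size
$O(\sigma)$ with
$\sum_Sh(S)\ge k\bigl(\log(k/\sigma)-O(\tau)\bigr)$.
\end{lemma}
\begin{proof}
Fix $U\subseteq[k]$ of size $u\ge k/\log k$. Let $B$ be a large constant and
$s$ the largest integer with
\begin{equation}\label{eq:s}
(s/2+2B+1)\,I\le\log(u/s).
\end{equation}
Then $sI=(2+o(1))\log k$ and $s=\Theta(\sigma)$, and maximality gives
$sI/2\ge\log(u/\sigma)-O(\tau)$. Call an $s$-set $S\subseteq U$ \emph{good} if
\begin{enumerate}
\item[(i)] $|h(S)-\binom s2I|\le BsI$, and
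\item[(ii)] $h(T)\le H_j:=\bigl(\binom j2+\frac{j(s-j)}{20}+2Bj\bigr)I$ for
 every $T\subseteq S$ of size $j\ge2$.
\end{enumerate}
By (i), a good set has
\begin{equation}\label{eq:good}
h(S)\ge s\bigl(\log(u/\sigma)-O(\tau)\bigr).
\end{equation}

Suppose first that the entries inside $S$ are drawn from $P_1$. We claim that
$S$ is then good with probability at least $1/2$. By Chebyshev's inequality,
(i) fails with probability $O(1/(B^2I))$, which is at most $1/4$ for large
$B$. For $j\le s/2$, apply~\eqref{eq:tail} with $M=j(s-j)$ to the pairs inside
$T$. It shows that $T$ violates (ii) with probability at most
$2k^{-\Omega(j)}$, and there are at most $s^j$ such sets. For $s/2<j<s$,
apply~\eqref{eq:tail} with $M=2j(s-j)$ to the pairs of $S$ that are not inside
$T$. Their sum falls short of its mean by more than $j(s-j)I/20$ with
probability at most $2k^{-\Omega(s-j)}$, and there are at most $s^{s-j}$ such
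sets. Without such a shortfall, (i) implies (ii) for $T$, because $Bs\le2Bj$.
For $j=s$, (i) implies (ii) directly. As $s=O(\log k)$, the union bounds add
up to $o(1)$, and the claim follows.

Now let all entries be drawn from $P_0$. Give each good set the weight
$w(S)=e^{h(S)}/\binom us$, and all other sets weight zero. The claim says that
$\Ex_0\sum_Sw(S)\ge1/2$. Let
\[
Z=\sum_{|S\cap S'|\ge2}w(S)w(S'),
\]
where the sum is over ordered pairs and includes $S=S'$. Consider a pair with
intersection $T$ of size $j$. The entries of $S'$ that are not inside $T$ are
independent of the entries of $S$, and $\Ex_0e^X=1$. Therefore
\[
\binom us^2\Ex_0[w(S)w(S')]
 \le\Ex_0\bigl[e^{h(S)}e^{h(T)}\mathbf 1[S\text{ good}]\bigr]\le e^{H_j}.
\]
The fraction of pairs with intersection size $j$ is at most
$\binom sj(s/u)^j$. With~\eqref{eq:s} we get
\[
\Ex_0Z\le\sum_{j=2}^s\binom sj\left(\frac su\right)^je^{H_j}
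 \le\sum_{j=2}^s\binom sj\exp\left(-\frac9{20}\,j(s-j+2)I\right).
\]
Here $\log\binom sj\le\min(j,s-j)\log s\le o(1)\,j(s-j)I$ and
$j(s-j+2)\ge2s$. Hence $\Ex_0Z\le k^{-1.8+o(1)}\le k^{-1.7}$.

Let $Y$ be the largest number of good sets of which no two share a pair. We
use the Motzkin--Straus theorem~\cite{ms}. It states that in a graph with
adjacency matrix $\mathbf A$ and independence number $Y$, every nonnegative
vector $w$ satisfies $(\sum_vw_v)^2\le Y\,(w^\top w+w^\top\mathbf Aw)$. In our
case this reads $\sum_Sw(S)\le\sqrt{YZ}$. The Cauchy--Schwarz inequality gives
$1/4\le\Ex_0Y\cdot\Ex_0Z$, so $\Ex_0Y\ge k^{1.7}/4$. Changing one entry of $W$
changes $Y$ by at most one. By the bounded differences inequality~\cite{mcd},
\[
\Pr[Y=0]\le\exp\left(-2(\Ex_0Y)^2\Big/\binom k2\right)\le\exp(-k^{1.4}/4).
\]
There are at most $2^k$ choices of $U$. So with probability at least
$1-e^{-k}$, every $U$ of size at least $k/\log k$ contains a good set.

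Start with $U=[k]$ and remove good sets until $u_0<k/\log k$ elements remain.
A step that removes $s$ out of $u$ elements has
$s\log u\ge\sum_{v=u-s+1}^u\log v$. By~\eqref{eq:good}, the removed sets
satisfy
\[
\sum_Sh(S)\ge\log k!-\log u_0!-k\log\sigma-O(\tau k).
\]
Finally, $\log k!\ge k\log k-k$, $\log u_0!\le k$ and $\tau=\Omega(1)$.
\qed\end{proof}

Sets with a score this high can be neither very small nor very large.

\begin{lemma}\label{lem:size}
There are constants $c_1,c_2>0$ such that with probability $1-k^{-\omega(1)}$
every nonempty $S$ with $h(S)\ge\frac12|S|\log k$ satisfies
$c_1\sigma\le|S|\le c_2\sigma$.
\end{lemma}
\begin{proof}
For every $t>0$, the expected number of such sets of size $s$ is at most
\[
k^{s-ts/2}\exp\left(\binom s2\Lambda(t)\right).
\]
If $s>c_2\sigma$ and $c_2$ is large, then $t=1/2$ bounds this by $k^{-s}$, in
view of~\eqref{eq:Lambda}. If $s<c_1\sigma$ and $c_1$ is small, then $t=6$
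gives the same bound. For any fixed $a$, the forbidden sizes $s\ge a$ thus
contribute at most $2k^{-a}$. For each $s<a$ we take $t=2a+4$. The exponential
factor is then $k^{o(1)}$, and the bound is at most $k^{-a}$.
\qed\end{proof}

Let $a\ge1$ be a constant and $1\le\Delta\le\sigma/3$. We call an algorithm
\emph{$(a,\Delta)$-successful at $k$} if, with probability at least $k^{-a}$
over $W$ and its own coins, it returns a packing with
\begin{equation}\label{eq:success}
\sum_Sh(S)\ge k\bigl(\log(k/\sigma)-\Delta\tau\bigr).
\end{equation}
We will run such an algorithm on an array made from the edges and non-edges of
a \clique\ instance. Call a density $\rho\le1/2$ \emph{admissible for $k$} if
\begin{equation}\label{eq:adm}
\Ex_1\max(1,\rho e^X)\le1+1/\log k .
\end{equation}
The measure $\min(P_1,P_0/\rho)$ has mass at most one, and $P_0/\rho$ has mass
more than one. Let $P_+$ be their convex combination of mass one, and put
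$P_-=(P_0-\rho P_+)/(1-\rho)$. Both are probability distributions, and
\begin{equation}\label{eq:mix}
P_0=\rho P_++(1-\rho)P_-,\qquad P_+\ge\frac{P_1}{\max(1,\rho e^X)}.
\end{equation}
A successful algorithm is only promised to work on arrays in which nothing is
planted. It nevertheless finds planted sets.

\begin{lemma}\label{lem:transfer}
Let $k$ be large, let $\cA$ be $(a,\Delta)$-successful at $k$, and let $\rho$
be admissible. Then there is an integer $s\in[c_1\sigma,c_2\sigma]$ with the
following property. Choose an $s$-set $S$ uniformly, and draw the entries
inside $S$ from $P_+$ and all others from $P_0$. Then $S$ belongs to the
packing returned by $\cA$ with probability at least $k^{-O(a+\Delta)}$.
\end{lemma}
\begin{proof}
The sets of a packing have total size at most $k$. So a packing that
satisfies~\eqref{eq:success} contains a set $T$ with
\[
h(T)\ge|T|\bigl(\log(k/\sigma)-\Delta\tau\bigr)\ge\tfrac12|T|\log k .
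\]
By Lemma~\ref{lem:size}, there is an $s\in[c_1\sigma,c_2\sigma]$ such that
under $P_0$ the output contains such a set of size $s$ with probability at
least $k^{-a-1}$. Using $\binom ks\le(ek/s)^s$, that set satisfies
\[
e^{h(T)}\Big/\binom ks\ge\left(\frac{s}{e\sigma}\right)^se^{-\Delta\tau s}
 \ge k^{-O(\Delta)} .
\]

Suppose first that the entries inside the random set $S$ are drawn from $P_1$.
The probability that $\cA$ returns $S$ is then exactly
\[
\varepsilon_1=\Ex_0\sum_{T\in\cA(W),\ |T|=s}e^{h(T)}\Big/\binom ks
 \ \ge\ k^{-O(a+\Delta)} .
\]
Let $\Phi$ be the product of $\max(1,\rho e^X)$ over the entries inside $S$.
By~\eqref{eq:adm}, its mean in this experiment is at most
$(1+1/\log k)^{s^2}=k^{O(1)}$. By~\eqref{eq:mix} and the Cauchy--Schwarz
inequality, the probability with $P_+$ in place of $P_1$ is at least
\[
\Ex\bigl[\mathbf 1[S\in\cA(W)]/\Phi\bigr]\ge\varepsilon_1^2/\Ex\Phi
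 \ge k^{-O(a+\Delta)},
\]
where the expectations refer to the experiment with $P_1$.
\qed\end{proof}

This probability is small, and we have only one graph $\Gamma$ to work with.
The next lemma shows that fixing a small part of the array rarely lowers the
probability by much. We can then amplify by resampling the remainder.

\begin{lemma}\label{lem:embed}
Let $|S|\le k/2$, and let the entries for all pairs not inside $S$ be
independent with law $P_0$. Let $f$ be a $[0,1]$-valued function of these
entries that has mean $\varepsilon>0$ and is invariant under permutations of
$[k]\setminus S$. For $R\subseteq[k]\setminus S$ with $|R|\le\sqrt k$, let
$f_R$ be the conditional expectation of $f$ given those of the entries that
lie inside $S\cup R$. Then
\[
\Pr[f_R<\varepsilon/2]=O\bigl(k^{-1/4}\sqrt{\log(1/\varepsilon)}\bigr).
\]
\end{lemma}
\begin{proof}
Let $\nu$ be the law with density $f/\varepsilon$ with respect to the product
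law. Its relative entropy is at most $\log(1/\varepsilon)$. Choose
$t=\lfloor\sqrt k/2\rfloor$ disjoint sets $R_1,\ldots,R_t$ of size $|R|$
outside $S$. The blocks of entries that belong to the sets $S\cup R_i$ are
disjoint. Relative entropy with respect to a product law is superadditive over
disjoint blocks, and by symmetry all blocks contribute equally. So the
marginal of $\nu$ on the block of $R$ has relative entropy at most
$\log(1/\varepsilon)/t$. This marginal has density $f_R/\varepsilon$, and
Pinsker's inequality yields
\[
\tfrac12\Pr[f_R<\varepsilon/2]\le\Ex\max(0,1-f_R/\varepsilon)
 \le\sqrt{\log(1/\varepsilon)/(2t)} .
\]
\qed\end{proof}

We can now describe the reduction from \clique.

\begin{lemma}\label{lem:reduction}
There is a constant integer $J\ge2$ with the following property. Fix
$\alpha\in(0,1/2)$ and let $N=\lfloor k^{1/J}\rfloor$. If $\cA$ is
$(a,\Delta)$-successful at $k$ and $\rho$ is admissible for $k$, then \clique\
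with parameters $N,\rho,\alpha$ can be solved with probability $1-o(1)$ by
$k^{O(a+\Delta)}$ calls to $\cA$ and polynomial work per call.
\end{lemma}
\begin{proof}
We may assume that $\cA$ first permutes $[k]$ at random and undoes the
permutation in its output. Take $s$ from Lemma~\ref{lem:transfer}; the
reduction tries all candidates. Let $\varepsilon\ge k^{-O(a+\Delta)}$ be the
probability in that lemma. By symmetry it is the same for every fixed $S$.

Jensen's inequality and~\eqref{eq:adm} give $I+\log\rho\le1/\log k$. Hence
$\rho^s\le e^{-sI/2}\le k^{-c_3}$ for large $k$, with a constant $c_3>0$ that
depends neither on $\rho$ nor on $\cA$. We choose $J\ge2/c_3$, so that
$N\rho^s=o(1)$.

Identify the vertices of $\Gamma$ with $[N]\subseteq[k]$. One \emph{trial}
consists of the following steps.
\begin{enumerate}
\item Select a set $F\subseteq[N]$ by taking each vertex independently with
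 probability $s/\kappa$.
\item For each pair inside $F$, draw $W_{ij}$ from $P_+$ if it is an edge of
 $\Gamma$, and from $P_-$ otherwise. Draw all remaining entries from $P_0$.
\item Run $\cA$ on $W$. Extend each returned set $T\subseteq[N]$ by its common
 neighbors in $\Gamma$, and stop if the result is a clique of size $\kappa$.
\end{enumerate}

Let $K$ be the planted clique and $S=F\cap K$. The event $|S|=s$ is
independent of $(\Gamma,K)$. It has probability at least $1/(\kappa+1)$,
because $s$ is a most likely value of $|S|$. Condition on $K$ and $F$ with
$|S|=s$. By~\eqref{eq:mix}, the entries of $W$ are then independent, with law
$P_+$ inside $S$ and $P_0$ elsewhere.

Let $f$ be the probability that $\cA$ returns $S$, as a function of the
entries not inside $S$, and let $R=F\setminus S$. Reveal $\Gamma$ and the
entries that lie inside $F$ but not inside $S$. The other entries are
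independent of this information, so $\cA$ now returns $S$ with probability
$f_R$. Call the revealed outcome \emph{favorable} if $f_R\ge\varepsilon/2$ and
$S$ has no common neighbor outside $K$. In that case the trial succeeds with
probability at least $\varepsilon/2$, since step~3 extends $S$ to $K$. As
$\log(1/\varepsilon)=O(\log^2k)$ for large $k$, Lemma~\ref{lem:embed} shows
that the outcome is unfavorable with probability at most
$\eta=o(1)+N\rho^s=o(1)$, uniformly in $K$ and $F$.

By Markov's inequality, $(\Gamma,K)$ has the following property with
probability at least $1-2\eta$: given $|S|=s$, the outcome is favorable with
probability at least $1/2$. For such an input, each trial succeeds with
probability at least $\varepsilon/(4\kappa+4)$. Thus $k^{O(a+\Delta)}$
independent trials suffice.
\qed\end{proof}

Combining the two halves of the argument gives our main result.

\begin{theorem}\label{thm:main}
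Consider planted partition graphs that satisfy~\eqref{eq:standing}, in one of
the following situations.
\begin{enumerate}
\item[(a)] The model is standard, $\tau=\Theta(1)$, and $\PC(1/\log N)$ holds.
\item[(b)] The model is standard, $\tau=\Omega(1)$, $\tau=o(\log n)$, and
 $\PC(\rho)$ holds for all densities $\rho=N^{-o(1)}$.
\item[(c)] The model is single-link with fixed $\lambda\le1/2$ and
 $\mu>\lambda$, and $\PC(\lambda)$ holds.
\end{enumerate}
Then every randomized polynomial-time algorithm, even if it is given the
communities, returns a maximum modularity clustering with probability
$n^{-\omega(1)}$. The same is true for clusterings whose modularity is within
$O(1/k)$ of the maximum.
\end{theorem}
\begin{proof}
The array of edge counts between communities belongs to case (A) in (a) and
(b), and to case (B) in (c). Suppose that for some constant $a$ and infinitely
many $k$, an algorithm comes within $O(1/k)$ of the maximum with probability
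at least $k^{-a}$. Given $W$, we run it on $G(W)$ and obtain a clustering
$\cC$. We return the sets $S(C)$ for all $C\in\cC$ with $\psi(C)>0$, omitting
empty ones. They are disjoint, because at most one cluster contains a majority
of any community.

With probability at least $k^{-a-1}$, the algorithm succeeds and the
conclusions of Lemmas~\ref{lem:whole} and~\ref{lem:exist} hold. Let $g^*$ be
the total score of the packing from Lemma~\ref{lem:exist}. Merge the
communities according to that packing and leave the others alone.
By~\eqref{eq:psi} and Lemma~\ref{lem:whole}, the resulting clustering has
modularity at least $\Q(\cP)+(g^*-k)/m$. As $m=\Theta(\tau k^2)$, a second use
of Lemma~\ref{lem:whole} shows that our packing has total score at least
\[
m\bigl(\Q(\cC)-\Q(\cP)\bigr)-k\ \ge\ g^*-O(\tau k).
\]
So we have a polynomial-time algorithm for \pack\ that is
$(a+1,\Delta)$-successful at infinitely many $k$, for a constant $\Delta$.

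Given a \clique\ instance with $N$ vertices, apply Lemma~\ref{lem:reduction}
for each of the polynomially many $k$ with $\lfloor k^{1/J}\rfloor=N$. This
takes polynomial time. If $\rho$ is admissible for these $k$, it succeeds with
probability $1-o(1)$ for infinitely many $N$, which contradicts $\PC(\rho)$.

It remains to check admissibility. In (c) we have $e^X\le1/\lambda$, so
$\rho=\lambda$ is admissible. In (a) and (b) we use
\[
\Ex_1\max(1,\rho e^X)\le1+\rho^2e^{\Lambda(3)}\le1+\rho^2e^{c_4\tau}
\]
for a constant $c_4>0$. For bounded $\tau$, the density $1/\log N$ is
therefore admissible when $N$ is large. In (b), let $\tau^*=o(\log N)$ be the
largest value of $\tau$ among the $k$ that we try. Then
$\rho=e^{-c_4\tau^*}/\log N=N^{-o(1)}$ is admissible.
\qed\end{proof}

For $\lambda=1/2$, part (c) needs only the classical hypothesis. An example is
given by $k$ cliques of size $\lceil\sqrt k/2\rceil$, where a fair coin
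decides for each pair of cliques whether a random edge joins them. The upper
end of the range in part (b) cannot be improved.

\begin{theorem}\label{thm:easy}
For every $\mu\in(0,1)$ there is a constant $c_\mu$ such that the following
holds in the standard model with~\eqref{eq:standing} and
$\tau\ge c_\mu\log n$. With probability $1-o(1)$, the planted clustering is
the unique maximum modularity clustering and can be found in polynomial time.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:sets} with $a=1$ and put $c_\mu=2A/c$.
Then~\eqref{eq:bound} gives $\psi(C)<0$ if $s\ge2$, and also if $s\le1$ and
$z\ge1$. The only remaining nonempty sets are the communities, which have
$\psi=0$. By~\eqref{eq:psi}, $\cP$ is the unique optimum.

Chen and Xu~\cite{cx} show that a polynomial-time convex program recovers
$\cP$ with probability $1-o(1)$ provided that
\[
\ell^2(p-q)^2\ge c'\bigl(p(1-q)\ell\log n+q(1-q)n\bigr)
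\]
for an absolute constant $c'$. By~\eqref{eq:standing}, the left side is
$\Theta(d^2)$ and the right side is $O(d\log n)$.
\qed\end{proof}

The last step does not involve $\tau$. The communities can therefore also be
recovered efficiently in the hard cases (a) and (b) of
Theorem~\ref{thm:main}.

\section{Graphs without Planted Communities}

Lemmas~\ref{lem:exist} and~\ref{lem:reduction} also apply to uniform
distributions on graphs. For the second part of the next theorem we use the
\emph{strong} form of $\PC(1/2)$. It states that for some $c>0$ the hypothesis
holds even for algorithms with running time $N^{c\log N}$. This is a search
version of the hypothesis proposed in~\cite{mrs}.

\begin{theorem}\label{thm:uniform}
Fix $1<\gamma<2$, and let $G$ be uniformly random among all graphs on $n$
labeled vertices. If $\PC(1/2)$ holds, then every randomized polynomial-time
algorithm maximizes $\Q_\gamma$ on $G$ with probability $n^{-\omega(1)}$. If
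the strong form holds, then there is a $\delta>0$ such that the same is true
for reaching $1-\delta$ times the maximum.
\end{theorem}
\begin{proof}
Let $k=n$, let $W$ be the adjacency array of $G$, and put $\tau=\gamma/2$.
This is case (B) with $\lambda=1/2$, so $\rho=1/2$ is admissible. Write $b(C)$
for the sum of $b_{uv}$ over the pairs in $C$. The following statements hold
with probability $1-n^{-\omega(1)}$.

All degrees are $(1\pm n^{-1/3})n/2$, so $b_{uv}=W_{uv}-\tau+O(n^{-1/3})$. In
particular, $|b(C)-g(C)|\le1$ for sets of size $O(\log n)$. A set with
$b(C)>0$ has edge density at least $\tau-o(1)$, where $\tau>1/2$. By
Chernoff's bound, the expected number of $s$-sets with such a density is at
most $n^se^{-\Omega(s^2)}$. So all sets with $b(C)>0$ have size $O(\log n)$.

The last term in~\eqref{eq:pairs} is $O(n)$, and Lemma~\ref{lem:exist} gives
\[
\theta m\max_{\cC}\Q_\gamma(\cC)\ge n\bigl(\log(n/\sigma)-O(1)\bigr).
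\]
Conversely, the clusters $C\in\cC$ with $b(C)>0$ form a packing of total score
at least $m\Q_\gamma(\cC)-n$. Let $0\le\delta<1/3$. A clustering that reaches
$1-\delta$ times the maximum thus yields~\eqref{eq:success} with
$\Delta=\delta\sigma+O(1)$.

Suppose that such a clustering can be found with probability at least $n^{-a}$
for infinitely many $n$. As before, Lemma~\ref{lem:reduction} then solves
\clique\ for infinitely many $N$, in time $N^{O(1)+O(\delta\log N)}$. For
$\delta=0$ this is polynomial. The constant in the term $O(\delta\log N)$
depends only on $\gamma$, so a small $\delta>0$ contradicts the strong form.
\qed\end{proof}

Modularity compares a graph to a random graph with the same degrees. For
suitable degrees, ordinary modularity is hard on this null model itself. The
graphs below consist of randomly linked stars and many isolated edges.

\begin{theorem}\label{thm:degrees}
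Let $D=2k^3$ and $L=5D^2$. Let $G$ be uniformly random among the simple graphs
with $k$ given vertices of degree $D$ and $L$ given vertices of degree one. If
$\PC(1/6)$ holds, then every randomized polynomial-time algorithm returns a
maximum modularity clustering of $G$ with probability $n^{-\omega(1)}$.
\end{theorem}
\begin{proof}
Call the vertices of degree $D$ \emph{hubs}. Let $H$ be a graph on the hubs
with $e$ edges and degrees $d_1,\ldots,d_k$. To extend $H$, we attach $D-d_i$
vertices of degree one to hub $i$ and match the remaining $L-kD+2e$ vertices.
The number of extensions is
\[
\frac{L!}{(L-kD+2e)!!\ \prod_i(D-d_i)!}\ .
\]
Its ratio to the number of extensions of the empty graph is
\[
\frac{\prod_iD(D-1)\cdots(D-d_i+1)}{\prod_{t=1}^e(L-kD+2t)}
 =\Theta\bigl((D^2/L)^e\bigr)=\Theta(5^{-e}),
\]
because each of the $O(k^2)$ factors differs from $D$ or $L$ by a relative
error of $O(k^{-2})$. So the law of the graph induced on the hubs is within a
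constant factor of $G(k,1/6)$. Given the adjacency array $W$ of $G(k,1/6)$, we
can sample a uniform extension in polynomial time. On the result, the success
probability of any algorithm is within a constant factor of that on $G$.

In an optimal clustering, a vertex $v$ of degree one is in the cluster $C$ of
its neighbor (cf.~\cite{brandes08}). Otherwise, moving $v$ to $C$ would
increase $m\Q$ by at least $1-\vol(C)/(2m)>0$. Each isolated edge is then a
cluster by itself, since splitting it off loses no edge. Hence an optimal
clustering is given by a partition of the $k$ stars around the hubs. Placing
stars $i$ and $j$ together contributes
\[
W_{ij}-\frac{(2D-d_i)(2D-d_j)}{L+kD}=W_{ij}-\frac45+O(k^{-2})
\]
to $m\Q$. The partition therefore solves \pack\ with $\tau=4/5$ up to an
additive error $O(1)$. This is case (B) with $\lambda=1/6$.
Lemmas~\ref{lem:exist} and~\ref{lem:reduction} with $\rho=1/6$ complete the
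proof as in Theorem~\ref{thm:main}.
\qed\end{proof}

\section{Conclusion}

Under planted clique hypotheses, the hardness of modularity maximization is
not confined to specially constructed graphs. On the planted partition
benchmark with superlogarithmic degrees and communities at the resolution
limit, every efficient algorithm is suboptimal on almost every instance. For
slightly larger communities the problem is easy. Since the communities can be
recovered in both regimes, failure to maximize modularity is not by itself
evidence that an algorithm has failed to detect them.

Two cases remain open. For communities far below the resolution limit, our
reduction is no longer polynomial. For ordinary modularity on $G(n,1/2)$, the
threshold $\tau$ equals the mean $\lambda$, and the likelihood ratio on which
the proof rests degenerates.

\begin{thebibliography}{99}

\bibitem{amc} S.~Aref, M.~Mostajabdaveh, H.~Chheda. Heuristic modularity
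maximization algorithms for community detection rarely return an optimal
partition or anything similar. In \emph{Proc.\ ICCS}, 2023.

\bibitem{sos} B.~Barak, S.~Hopkins, J.~Kelner, P.~Kothari, A.~Moitra,
A.~Potechin. A nearly tight sum-of-squares lower bound for the planted clique
problem. \emph{SIAM J.\ Comput.} 48, 2019.

\bibitem{ogp} S.~Bhamidi, D.~Gamarnik, R.~van der Hofstad, N.~Litvak,
P.~Pra{\l}at, F.~Skerman, Y.~Tousinejad. The stochastic block model has the
overlap graph property for modularity. arXiv:2605.10911, 2026.

\bibitem{bc} P.~Bickel, A.~Chen. A nonparametric view of network models and
Newman--Girvan and other modularities. \emph{PNAS} 106, 2009.

\bibitem{bollobas} B.~Bollob\'as. The chromatic number of random graphs.
\emph{Combinatorica} 8, 1988.

\bibitem{brandes06} U.~Brandes, D.~Delling, M.~Gaertler, R.~G\"orke,
M.~Hoefer, Z.~Nikoloski, D.~Wagner. Maximizing modularity is hard.
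arXiv:physics/0608255, 2006.

\bibitem{brandes08} U.~Brandes, D.~Delling, M.~Gaertler, R.~G\"orke,
M.~Hoefer, Z.~Nikoloski, D.~Wagner. On modularity clustering.
\emph{IEEE Trans.\ Knowl.\ Data Eng.} 20, 2008.

\bibitem{bbh} M.~Brennan, G.~Bresler, W.~Huleihel. Reducibility and
computational lower bounds for problems with planted sparse structure. In
\emph{Proc.\ COLT}, 2018.

\bibitem{cx} Y.~Chen, J.~Xu. Statistical-computational tradeoffs in planted
problems and submatrix localization with a growing number of clusters and
submatrices. \emph{J.\ Mach.\ Learn.\ Res.} 17, 2016.

\bibitem{ckms} V.~Cohen-Addad, A.~Kosowski, F.~Mallmann-Trenn, D.~Saulpic. On
the power of Louvain in the stochastic block model. In \emph{Proc.\ NeurIPS},
2020.

\bibitem{dd} B.~DasGupta, D.~Desai. On the complexity of Newman's community
finding approach for biological and social networks.
\emph{J.\ Comput.\ Syst.\ Sci.} 79, 2013.

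\bibitem{dlt} T.~Dinh, X.~Li, M.~Thai. Network clustering via maximizing
modularity: approximation algorithms and theoretical limits. In
\emph{Proc.\ ICDM}, 2015.

\bibitem{feldman} V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, Y.~Xiao.
Statistical algorithms and a lower bound for detecting planted cliques.
\emph{J.\ ACM} 64, 2017.

\bibitem{fb} S.~Fortunato, M.~Barth\'elemy. Resolution limit in community
detection. \emph{PNAS} 104, 2007.

\bibitem{gm} D.~Garc\'ia-Soriano, A.~Miyauchi. Hermite brings a laptop:
analyzing Frieze--Jerrum rounding yields improved approximations for
clustering problems. arXiv:2609.35453, 2026.

\bibitem{gmc} B.~Good, Y.-A.~de Montjoye, A.~Clauset. Performance of
modularity maximization in practical contexts. \emph{Phys.\ Rev.\ E} 81, 2010.

\bibitem{hwx} B.~Hajek, Y.~Wu, J.~Xu. Computational lower bounds for community
detection on random graphs. In \emph{Proc.\ COLT}, 2015.

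\bibitem{hs} S.~Hirahara, N.~Shimizu. Planted clique conjectures are
equivalent. In \emph{Proc.\ STOC}, 2024.

\bibitem{jerrum} M.~Jerrum. Large cliques elude the Metropolis process.
\emph{Random Struct.\ Algorithms} 3, 1992.

\bibitem{jp} A.~Juels, M.~Peinado. Hiding cliques for cryptographic security.
\emph{Des.\ Codes Cryptogr.} 20, 2000.

\bibitem{kucera} L.~Ku\v{c}era. Expected complexity of graph partitioning
problems. \emph{Discrete Appl.\ Math.} 57, 1995.

\bibitem{mrs} P.~Manurangsi, A.~Rubinstein, T.~Schramm. The strongish planted
clique hypothesis and its consequences. In \emph{Proc.\ ITCS}, 2021.

\bibitem{mcd} C.~McDiarmid. On the method of bounded differences. In
\emph{Surveys in Combinatorics}, 1989.

\bibitem{ms} T.~Motzkin, E.~Straus. Maxima for graphs and a new proof of a
theorem of Tur\'an. \emph{Canad.\ J.\ Math.} 17, 1965.

\bibitem{newman16} M.~Newman. Equivalence between modularity optimization and
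maximum likelihood methods for community detection. \emph{Phys.\ Rev.\ E} 94,
2016.

\bibitem{ng} M.~Newman, M.~Girvan. Finding and evaluating community structure
in networks. \emph{Phys.\ Rev.\ E} 69, 2004.

\bibitem{rb} J.~Reichardt, S.~Bornholdt. Statistical mechanics of community
detection. \emph{Phys.\ Rev.\ E} 74, 2006.

\end{thebibliography}

\end{document}
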